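# A SHORT PROOF OF THE BENTERKI–BOUAFIA COMPLEXITY BOUND FOR KARMARKAR'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns Karmarkar's projective algorithm for a linear program in reduced form, with $n\ge2$ variables, optimal value zero and a feasible center of the simplex. Let $r=1/\sqrt{n(n-1)}$. Benterki and Bouafia proved that, for a particular displacement step, the precision $\varepsilon$ is reached after $\frac{n}{1-\log 2+nr^2/10}\log\frac{c^te_n}{\varepsilon}$ iterations. We give a short, self-contained proof, in which the largest component of the displacement controls both terms of the potential function. The argument gives the bound $\frac{8n}{3}\log\frac{c^te_n}{n\varepsilon}$ for every step $\alpha$ with $\frac12\le\alpha nr\le\frac23$.

**MSC 2020.** 90C05, 90C51, 65K05.

**Keywords.** Linear programming, projective algorithm, potential function, displacement step.

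## 1. INTRODUCTION

Karmarkar [4] proved that his projective algorithm is polynomial by showing that each iteration lowers a potential function by a constant. The analysis of one iteration was soon revisited by Blair [3] and by Padberg [6], who used a multiplicative potential and the step $\alpha_P=\frac12$. Schrijver [9] obtained the decrease $1-\log2$ for the step $\alpha_S=\frac1{1+nr}$. His result is presented by Roos, Terlaky and Vial [7], whose account was simplified by Saxena [8]. Starting from the lemmas of [7], Benterki and Bouafia [2] obtained the decrease $1-\log2+\frac{nr^2}{10}$ for a slightly longer step $\alpha_B$.

In another direction, Anstreicher [1] and McDiarmid [5] determined the worst case of one iteration: with an optimally chosen step, the guaranteed decrease is about $0.72$. McDiarmid also showed that, for a fixed $\alpha\in(0,1]$ and sufficiently large $n$, the best guarantee is $\log(1+\alpha)-\log\left(1-\frac{\alpha}{n-1}\right)$. The usual estimates therefore leave considerable room.

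Our aim is to use this room to shorten the proof of the theorem of [2]. For problems in reduced form, we show in a few lines that the decrease is at least $\frac38$ whenever $\frac12\le\alpha nr\le\frac23$. This constant is not optimal, but it exceeds that of [2] for all $n\ge3$, and for $n=2$ the same inequality gives $\frac49$, which again suffices.

The potential argument and the use of quadratic bounds for the logarithm go back to [4]. The bound on one component of the projected cost, used in Lemma 3, is a form of the dual bound of Todd and Burrell [10]. Treating the two terms of the potential together is in the spirit of [1] and [5]. Our contribution is the elementary inequality of Lemma 4 and the short proof that results from it. None of the cited results is assumed.

Section 2 describes the algorithm and states the theorem of [2]. Section 3 contains the whole proof. Section 4 compares it with the earlier ones, and Section 5 concludes.

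## 2. THE REDUCED PROBLEM AND KARMARKAR'S ALGORITHM

Let $n\ge2$, $c\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $e_n=(1,\dots,1)^t$. The problem in reduced form is

$$(PK)\quad\begin{cases}\min c^tx=0\\ Ax=0\\ x\in S_n=\{x\in\mathbb R^n_+:\ e_n^tx=1\}.\end{cases}$$

The starting point $x^0=e_n/n$ is assumed feasible. We suppose that $c^te_n>0$, since otherwise $x^0$ is optimal. A feasible point is *strictly feasible* if all its components are positive. The norm is Euclidean, and $r=1/\sqrt{n(n-1)}$.

### 2.1. The projective iteration

For a strictly feasible point $x^k$, let $D_k=\operatorname{diag}(x^k)$, and let $P_k$ be the orthogonal projection of $D_kc$ on

$$N_k=\{v\in\mathbb R^n:\ AD_kv=0,\ e_n^tv=0\}.$$

The transformation $T_k(x)=D_k^{-1}x/(e_n^tD_k^{-1}x)$ maps $S_n$ onto itself and sends $x^k$ to the center. If $c^tx^k>0$, the iteration with displacement step $\alpha>0$ is

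$$y^k=\frac{e_n}{n}-\alpha r\frac{P_k}{\|P_k\|},\qquad x^{k+1}=T_k^{-1}(y^k)=\frac{D_ky^k}{e_n^tD_ky^k}.$$

Lemma 3 will show that $P_k\ne0$ in this case. If $c^tx^k=0$, then $x^k$ is optimal and we put $x^{k+1}=x^k$.

It is convenient to write

$$\tau=\alpha nr,\qquad u=-\tau\frac{P_k}{\|P_k\|},\qquad\text{so that}\quad ny^k=e_n+u,\quad u\in N_k,\quad\|u\|=\tau.\tag{2.1}$$

**Remark 1.** If $\tau<1$, then $e_n+u>0$ and $AD_k(e_n+u)=0$. Hence $x^{k+1}$ is again strictly feasible. □

### 2.2. The convergence theorem

We use Karmarkar's potential in Padberg's form

$$h(x)=\frac{c^tx}{\left(\prod_{i=1}^nx_i\right)^{1/n}},\qquad x>0.$$

It is unchanged when $x$ is multiplied by a positive number. The decreases quoted in the introduction refer to $n\log h$.

Given $\varepsilon>0$, we say that the algorithm *converges after $K$ iterations* if $c^tx^k\le\varepsilon$ for every index $k\ge K$. The result to be proved is the following.

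**Theorem 2** (Benterki and Bouafia [2, Theorem 11]). *With the displacement step*

$$\alpha_B=\frac{5+nr^2}{5+(5+nr^2)nr},$$

*the algorithm applied to $(PK)$ converges after*

$$\frac n{\beta_n}\log\frac{c^te_n}{\varepsilon}\quad\text{iterations, where}\quad\beta_n=1-\log2+\frac{nr^2}{10}.$$

## 3. A SHORT PROOF OF CONVERGENCE

We need two lemmas, one for the numerator of $h$ and one for its denominator. Both are expressed through the largest component $a$ of $u$. When $a$ is small, the numerator falls quickly. When $a$ is large, the denominator loses little.

**Lemma 3.** *Let $x^k$ be strictly feasible with $c^tx^k>0$. Then $P_k\neq0$, the number $a=\max_iu_i$ is positive, and*

$$c^tD_k(e_n+u)\le\left(1-\frac{\tau^2}{na}\right)c^tx^k.$$

*Proof.* Let $x^*$ be an optimal solution and $y^*=T_k(x^*)\in S_n$. Then $c^tD_ky^*=0$ and $y^*-e_n/n\in N_k$. Since $e_n^tP_k=0$, we have

$$P_k^ty^*=P_k^t\left(y^*-\frac{e_n}n\right)=(D_kc)^t\left(y^*-\frac{e_n}n\right)=-\frac{c^tx^k}{n}.$$

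In particular $P_k\ne0$. As $u^ty^*$ is a weighted average of the components of $u$,

$$a\ge u^ty^*=\frac{\tau\,c^tx^k}{n\|P_k\|}>0.$$

Therefore

$$c^tD_k(e_n+u)=c^tx^k-\tau\|P_k\|\le c^tx^k-\frac{\tau^2}{na}\,c^tx^k.\qquad\square$$

**Lemma 4.** *Let $u\in\mathbb R^n$ satisfy $e_n^tu=0$ and $\|u\|=\tau\in[\frac12,\frac23]$, and let $a=\max_iu_i$. Then*

$$\frac{\tau^2}{a}+\sum_{i=1}^n\log(1+u_i)\ \ge\ \tau^2\left(\frac1a-\frac32\right)+a^2\ \ge\ \frac38.\tag{3.1}$$

*Proof.* We have $0<a\le\frac23$ and $u_i\ge-\frac23$ for all $i$. The quantity

$$v-\log(1+v)=v^2\int_0^1\frac{s\,ds}{1+sv}$$

is at most $\frac12v^2$ for $v\ge0$, and at most $\frac32v^2$ for $v\ge-\frac23$. Apply the first bound to one component equal to $a$, and the second to all the others. Since $\sum_i u_i=0$, this gives

$$\sum_{i=1}^n\log(1+u_i)\ge-\frac12a^2-\frac32(\tau^2-a^2)=a^2-\frac32\tau^2,$$

which is the first inequality. For the second, use $\tau^2\ge\frac14$ and $\frac1a-\frac32\ge0$, and then the arithmetic–geometric mean inequality:

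$$\tau^2\left(\frac1a-\frac32\right)+a^2\ge\left(\frac1{8a}+\frac1{8a}+a^2\right)-\frac38\ge\frac34-\frac38=\frac38.\qquad\square$$

### 3.1. The number of iterations

**Theorem 5.** *If $\frac12\le\alpha nr\le\frac23$, then the iterates for $(PK)$ are strictly feasible and*

$$c^tx^k\le\frac{c^te_n}{n}\exp\left(-\frac{3k}{8n}\right)\qquad(k\ge0).\tag{3.2}$$

*In particular, the algorithm converges after $\frac{8n}3\log\frac{c^te_n}{n\varepsilon}$ iterations.*

*Proof.* Strict feasibility follows from Remark 1. If $c^tx^k>0$, then $x^{k+1}$ is a positive multiple of $D_k(e_n+u)$. Lemma 3, the inequality $1-v\le\exp(-v)$ and Lemma 4 give

$$h(x^{k+1})=h\big(D_k(e_n+u)\big)\le h(x^k)\exp\left(-\frac1n\Big[\frac{\tau^2}a+\sum_{i=1}^n\log(1+u_i)\Big]\right)\le h(x^k)\exp\left(-\frac3{8n}\right).$$

The inequality between the outer terms is trivial if $c^tx^k=0$. Finally, $h(x^0)=c^te_n$, and $h(x^k)\ge n\,c^tx^k$ by the arithmetic–geometric mean inequality. This proves (3.2). □

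*Proof of Theorem 2.* For $\alpha=\alpha_B$ we have

$$\tau=\frac{\sigma}{1+\sigma},\qquad\text{where}\quad\sigma=nr\left(1+\frac{nr^2}5\right).$$

Since $1<nr\le\sqrt2$ and $nr^2=\frac1{n-1}\le1$, we get $1<\sigma\le\frac65\sqrt2<2$. Thus $\frac12<\tau<\frac23$, and Theorem 5 applies.

If $n\ge3$, then $\beta_n<0.31+0.05<\frac38$.

If $n=2$, the components of $u$ are $a$ and $-a$, so $a=\tau/\sqrt2\in[\frac13,\frac23]$. The middle term of (3.1) is then $2a(1-a)\ge\frac49$. Hence (3.2) holds with $\frac49$ in place of $\frac38$, and $\beta_2<0.41<\frac49$.

In both cases

$$c^tx^k\le\frac{c^te_n}{n}\exp\left(-\frac{\beta_nk}{n}\right),$$

which is less than $\varepsilon$ for $k\ge\frac n{\beta_n}\log\frac{c^te_n}\varepsilon$. □

**Remark 6.** Theorem 5 also covers Schrijver's step for all $n\ge2$, because $\frac12<\frac{nr}{1+nr}<\frac23$. It covers Padberg's step for all $n\ge3$, because then $1<nr\le\sqrt{3/2}<\frac43$. So, for $n\ge3$, the bound of Theorem 2 holds for $\alpha_S$ and $\alpha_P$ as well as for $\alpha_B$. □

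## 4. COMPARISON WITH THE EARLIER PROOFS

The proofs in [2], [7] and [8] bound the two terms of the potential separately. The objective is estimated through the ball circumscribed about the simplex. The logarithmic terms are estimated through the inequality

$$\sum_{i=1}^n\psi(u_i)\le\psi(-\|u\|)\quad(\|u\|<1),\qquad\psi(v)=v-\log(1+v),$$

which needs its own proof; [8] treats it by series expansions and induction.

As $n\to\infty$, these two estimates give the decrease $2\tau+\log(1-\tau)$, whose maximum is exactly $1-\log2$. The additional term $nr^2/10$ must therefore be extracted from corrections of order $1/n$. In [2] this takes a second-order estimate of the objective term, a computation adapted to the exact form of $\alpha_B$, and a further estimate of $\psi$ near $1$.

The proof of Section 3 needs neither the circumscribed ball, nor the inequality for $\psi$, nor these three further steps. All it uses about $\alpha_B$ is that $\tau$ lies in $[\frac12,\frac23]$. Table 1 gives some values of $\tau$ and of the two guaranteed decreases, evaluated from the formulas and rounded to three decimals.

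| $n$ | $\tau$ for $\alpha_S$ | $\tau$ for $\alpha_B$ | $\tau$ for $\alpha_P$ | Decrease $\beta_n$ of [2], step $\alpha_B$ | Decrease in Theorem 5, all three steps |
|---|---|---|---|---|---|
| 3 | 0.551 | 0.574 | 0.612 | 0.357 | 0.375 |
| 5 | 0.528 | 0.540 | 0.559 | 0.332 | 0.375 |
| 10 | 0.513 | 0.519 | 0.527 | 0.318 | 0.375 |
| 100 | 0.501 | 0.502 | 0.503 | 0.308 | 0.375 |

Table 1. Scaled steps and guaranteed decreases.

## 5. CONCLUSION

Keeping track of the largest component of the displacement reduces the theorem of Benterki and Bouafia to a weighted average, a quadratic bound for the logarithm and the arithmetic–geometric mean inequality. For problems in reduced form, the same proof covers all steps with $\frac12\le\alpha nr\le\frac23$. The decrease it guarantees exceeds the constant $\beta_n$ of their theorem, although it remains below the sharp values of [1] and [5].

## REFERENCES

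[1] K. M. Anstreicher, *The worst-case step in Karmarkar's algorithm*, Mathematics of Operations Research, **14** (1989), pp. 294–302.

[2] D. Benterki and M. Bouafia, *Improving complexity of Karmarkar's approach for linear programming*, Rev. Anal. Numér. Théor. Approx., **43** (2014), no. 2, pp. 159–167.

[3] C. E. Blair, *The iterative step in the linear programming algorithm of N. Karmarkar*, Algorithmica, **1** (1986), pp. 537–539.

[4] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, **4** (1984), pp. 373–395.

[5] C. McDiarmid, *On the improvement per iteration in Karmarkar's algorithm for linear programming*, Mathematical Programming, **46** (1990), pp. 299–320.

[6] M. Padberg, *A different convergence proof of the projective method for linear programming*, Operations Research Letters, **4** (1986), pp. 253–257.

[7] C. Roos, T. Terlaky and J.-Ph. Vial, *Interior Point Methods for Linear Optimization*, 2nd ed., Springer, New York, 2006.

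[8] S. Saxena, *A simple introduction to Karmarkar's algorithm for linear programming*, arXiv:1712.08328, 2017.

[9] A. Schrijver, *Theory of Linear and Integer Programming*, John Wiley & Sons, 1986.

[10] M. J. Todd and B. P. Burrell, *An extension of Karmarkar's algorithm for linear programming using dual variables*, Algorithmica, **1** (1986), pp. 409–424.
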